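# Sharp Laws of Large Numbers for Information Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raban asked when sets attached to iid samples recover the σ-field of the sample space, and how quickly. We show that sample-centered balls with iid radii recover the Borel σ-field of every separable metric probability space, provided that arbitrarily small positive radii occur. No Vitali property is needed. In $\mathbb R^d$, for supports of diameter at most 1 and radii uniform on $[0,1]$, the expected $L^1$ error over Lipschitz functions is $O(1/n)$ for each measure and $O(d/\sqrt n)$ uniformly over all measures. The first order in $n$ is optimal for nonsingular measures, and the second is optimal for $d\ge3$.

For orthants, we show that recovery can fail when $d\geq 2$, and we characterize when it holds. For densities on $[0,1]^d$ bounded above and below, with $d\ge2$, we replace the known bound $(\log n/n)^{1/d}$ by the exact order $(\log n)^{d-1}/n$. If the density is also continuous, the error divided by this order converges almost surely to $d/(2(d-1)!)$.

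## 1 Introduction

A law of large numbers says that some feature of a probability space $(S,\mathcal B,\mu)$ can be read off from iid samples $X_1,X_2,\dots\sim\mu$. Raban [Rab25] proposed taking this feature to be $\mathcal B$ itself. Each sample supplies a set $A_n$, and one asks whether the *empirical σ-fields* $\mathcal F_n:=\sigma(A_1,\dots,A_n)$ increase to $\mathcal B$ up to null sets. His main results concern two schemes.

- *Orthants:* $S=\mathbb R^d$ and $A_n=\{x:x\le X_n\}$, in the coordinatewise order.
- *Balls:* $(S,\rho)$ is a separable metric space and $A_n=B_{R_n}(X_n)$ is an open ball. The radii are independent of the samples.

For balls, [Rab25, Theorem 2.2] gives recovery when the radii are iid and can be arbitrarily small and positive, and $\mu$ satisfies the Vitali covering theorem. The last assumption excludes some standard measures.

**Example 1.1.** The Vitali covering theorem fails for every infinite-dimensional Gaussian measure on a separable Hilbert space [Tiš03]. The density theorem, on which the argument in [Rab25] rests, can fail there too [Pre81].

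For orthants, [Rab25, Theorem 2.1] asserts recovery for every $\mu$. This statement needs a correction.

**Example 1.2.** Let $\mu$ be uniform on $\{(t,1-t):0\le t\le1\}\subset\mathbb R^2$. Each sampled orthant meets this segment in one point, so all the $A_n$ are null and the limiting σ-field is trivial. Appending zero coordinates gives an example in every dimension $d\ge2$. The proof in [Rab25] uses the orthant at a coordinatewise maximum of samples, and this set need not belong to any $\mathcal F_n$.

There are many notions of convergence for σ-fields; see [Vid18]. As in [Rab25], we use monotone convergence and the uniform error
$$D_n:=\sup_{\|f\|_{\rm Lip}\le1}\big\|\mathbb E_\mu[f\mid\mathcal F_n]-f\big\|_{L^1(\mu)}.$$
For orthants and densities on $[0,1]^d$ bounded above and below, [Rab25] gives $\mathbb ED_n\lesssim(\log n/n)^{1/d}$, together with a lower bound of order $1/n$ for Lebesgue measure. It obtains the order $1/n$ for a finer grid partition and gives no rate for balls. We know of no later improvement of these results.

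Related work includes a theorem of Vershik and Haböck [VH15] on σ-fields generated by random sections of a function, and the learning curve bounds of [HLW94, HKS94]. We use both. Cell sizes have also been studied for random hyperplane tessellations [PV14, DM21] and for Mondrian and related partitions [MGS20, OT21]. There the cuts have a prescribed nondegenerate law. Here they come from $\mu$, which may be arbitrarily degenerate.

**Outline.**

- In Section 2, we characterize the measures that orthants recover (Theorem 2.1). For balls, we remove the Vitali assumption and give a necessary and sufficient condition for independent positive radii tending to zero (Theorem 2.2).
- In Section 3, we find the order of $D_n$ for orthants under the density assumption of [Rab25], and its limiting constant for continuous densities (Theorem 3.1). We then prove finite-sample versions of the theorem for balls, with uniform radii and arbitrary measures of bounded support (Theorems 3.2 and 3.3).
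- In Section 4, we apply the orthant rate to regression trees.

The symbols $\mathbb P$ and $\mathbb E$ refer to the sampling, while $\mathbb E_\mu[\,\cdot\mid\mathcal F_n]$ is computed on $S$ with the samples fixed. A *cell* of $\mathcal F_n$ is a maximal set of points that belong to the same sets among $A_1,\dots,A_n$.

## 2 Monotone convergence of resolution

**Definition 2.1.** For a σ-field $\mathcal G\subseteq\mathcal B$, let $\overline{\mathcal G}$ be the σ-field of all sets in $\mathcal B$ that differ from a member of $\mathcal G$ by a $\mu$-null set. Put $\mathcal F_\infty:=\bigvee_n\mathcal F_n$. We write $\mathcal F_n\uparrow\mathcal B$ if $\overline{\mathcal F_\infty}=\mathcal B$.

For iid sets, the limit $\overline{\mathcal F_\infty}$ is deterministic. This is essentially [VH15, Lemma 4.1]. We include a proof of the form we need.

**Proposition 2.1.** *Let $(\Theta,\mathcal T,\pi)$ be a countably generated probability space, and let $(\theta,x)\mapsto\mathbf 1_{A_\theta}(x)$ be jointly measurable. Let $\mathcal F_n=\sigma(A_{\theta_1},\dots,A_{\theta_n})$, where the $\theta_j$ are iid with law $\pi$. Define*
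$$h_T(x):=\pi\{\theta\in T:x\in A_\theta\},\qquad\mathcal R:=\sigma(h_T:T\in\mathcal T).$$
*Then $\overline{\mathcal F_\infty}=\overline{\mathcal R}$ a.s.*

*Proof.* Choose increasing finite σ-fields $\mathcal T_k$ that generate $\mathcal T$. Since $|h_T-h_{T'}|\le\pi(T\triangle T')$, the countably many $h_T$ with $T\in\bigcup_k\mathcal T_k$ generate $\mathcal R$. By the strong law and Fubini's theorem, almost surely
$$\frac1n\sum_{j\le n}\mathbf 1_T(\theta_j)\mathbf 1_{A_{\theta_j}}\to h_T\quad\mu\text{-a.e.}$$
for all these $T$. Hence $\mathcal R\subseteq\overline{\mathcal F_\infty}$ a.s.

Conversely, let $T_k(\theta)$ be the atom of $\mathcal T_k$ containing $\theta$. For each $x$, martingale convergence gives $h_{T_k(\theta)}(x)/\pi(T_k(\theta))\to\mathbf 1_{A_\theta}(x)$ for $\pi$-a.e. $\theta$. By Fubini's theorem, $A_\theta\in\overline{\mathcal R}$ for $\pi$-a.e. $\theta$. Hence $\mathcal F_\infty\subseteq\overline{\mathcal R}$ a.s. ∎

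### 2.1 Monotone convergence for orthants in $\mathbb R^d$

Let $U_x:=\{z:z\ge x\}$. Define $m(x)$ to be the coordinatewise essential infimum of $\mu$ restricted to $U_x$:
$$m_i(x):=\inf\{t:\mu(U_x\cap\{z_i<t\})>0\}.$$
Thus $m(x)=(\infty,\dots,\infty)$ when $\mu(U_x)=0$. Call a Borel set $E$ *$\mu$-incomparable* if $(\mu\otimes\mu)\{(x,y)\in E^2:x\le y\}=0$.

**Theorem 2.1.** *Let $\mu$ be a Borel probability measure on $\mathbb R^d$, and use the orthant scheme.*

*(a) Almost surely, $\overline{\mathcal F_\infty}=\overline{\sigma(m)}$. Thus $\mathcal F_n\uparrow\mathcal B$ a.s. if $m$ is injective on a Borel set of full measure, and otherwise recovery fails a.s.*

*(b) Recovery holds for every probability measure $\mu'\ll\mu$, sampling from $\mu'$, if and only if every $\mu$-incomparable set is $\mu$-null.*

*(c) The condition in (b) holds if the nonatomic part of $\mu$ vanishes on every graph of a Lipschitz function over a hyperplane. This covers all absolutely continuous measures, and all measures when $d=1$.*

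*Proof.* (a) Apply Proposition 2.1, with $h_T(x)=\mu(T\cap U_x)$. We have $m_i(x)<t$ exactly when $h_{\{z_i<t\}}(x)>0$, so $m$ is $\mathcal R$-measurable. Also $U_{m(x)}\subseteq U_x$ and $\mu(U_x\setminus U_{m(x)})=0$, where $U_{(\infty,\dots,\infty)}=\varnothing$. Hence $h_T=h_T\circ m$, and $\mathcal R=\sigma(m)$.

Suppose $m$ is injective on a Borel set $S_0$ of full measure. Injective Borel images of Borel sets are Borel [Kec95, Theorem 15.1]. So each Borel set $B$ agrees on $S_0$ with $m^{-1}(m(B\cap S_0))\in\sigma(m)$. Conversely, if $\overline{\sigma(m)}=\mathcal B$, then outside a single null set every rational box agrees with a member of $\sigma(m)$. These boxes separate points, so $m$ is injective outside that null set.

(b) Suppose all $\mu$-incomparable sets are null. Let $G_k:=\{x:\mu(x+[0,1/k]^d)=0\}$. Its intersection with any axis-parallel cube of side $1/k$ is incomparable, so $\mu(G_k)=0$. Outside $\bigcup_kG_k$ we have $m(x)=x$, and (a) gives recovery. The hypothesis passes to $\mu'\ll\mu$, because if $E$ is $\mu'$-incomparable, then $E\cap\{d\mu'/d\mu>0\}$ is $\mu$-incomparable.

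Conversely, let $E$ be incomparable with $\mu(E)>0$, and put $\mu'=\mu(\cdot\mid E)$. Almost every orthant sampled from $\mu'$ is $\mu'$-null, so the limit is trivial. Since $x\le x$, the measure $\mu'$ has no point masses, and so $\mathcal B$ is not trivial under $\mu'$.

(c) Let $E$ be incomparable with $\mu(E)>0$. Then $\mu|_E$ is nonatomic. Its support contains no pair $x,y$ with $x_i<y_i$ for all $i$, since small neighborhoods of such a pair would contradict incomparability. For $x,y$ in this support, write $x-y=v+t(1,\dots,1)$ with $v\perp(1,\dots,1)$. It follows that $|t|\le\|v\|_\infty$. So the support lies in a Lipschitz graph, contrary to the assumption. ∎

### 2.2 Monotone convergence for balls in metric spaces

Balls require no assumption on the measure. We use them as a base for the topology, so disjoint coverings and densities play no role.

**Theorem 2.2.** *Let $\mu$ be any Borel probability measure on a separable metric space, and use the ball scheme.*

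*(a) Suppose the $R_n$ are iid with law $\nu$, and $\nu((0,\varepsilon))>0$ for every $\varepsilon>0$. Then a.s. $\mathcal F_\infty$ and $\mathcal B$ have exactly the same trace on $\operatorname{supp}\mu$. In particular, $\mathcal F_n\uparrow\mathcal B$ a.s. For every other $\nu$, recovery fails on some two-point space.*

*(b) Suppose the $R_n$ are independent and positive, and $R_n\to0$ a.s. Then $\mathcal F_n\uparrow\mathcal B$ a.s. if*
$$\sum_n\mathbb E\,\mu(B_{R_n}(x))=\infty\quad\text{for }\mu\text{-a.e. }x,\tag{1}$$
*and otherwise recovery fails a.s.*

*Proof.* Let
$$G:=\bigcap_{k\ge1}\ \bigcup_{n:\,R_n<1/k}A_n\in\mathcal F_\infty.$$
If $O$ is open and $x\in O\cap G$, then some sampled ball contains $x$ and lies in $O$. Therefore
$$O\cap G=G\cap\bigcup_{n:\,A_n\subseteq O}A_n\in\mathcal F_\infty.$$
The sets $B$ with $B\cap G\in\mathcal F_\infty$ form a σ-field, so they include all Borel sets. It remains to determine how large $G$ is.

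(a) For each $k$, choose $r_k>0$ with $\nu((r_k,1/k))>0$. By separability, the centers $X_n$ with $R_n\in(r_k,1/k)$ are a.s. dense in $\operatorname{supp}\mu$. Their balls then cover $\operatorname{supp}\mu$. Hence a.s. $G$ contains $\operatorname{supp}\mu$, which has full measure.

If $\nu((0,\varepsilon))=0$, take two equally likely points at distance $\varepsilon/2$. Almost surely, every sampled ball is empty or contains both.

(b) For fixed $x$, the events $\{x\in A_n\}$ are independent, with probabilities $\mathbb E\mu(B_{R_n}(x))$. If (1) holds, the Borel–Cantelli lemma and Fubini's theorem show that a.s. almost every $x$ lies in infinitely many $A_n$. Since $R_n\to0$, this gives $\mu(G)=1$.

Otherwise the series converges on a set $E$ of positive measure, and $E$ contains no point mass of $\mu$. Almost surely, the set $\{n:x\in A_n\}$ is finite for a.e. $x\in E$. There are only countably many finite index sets, so some cell $C$ of $\mathcal F_\infty$ has $\mu(C\cap E)>0$. Since $\mu|_{C\cap E}$ has no point masses, there is a Borel set $B\subset C$ with $0<\mu(B)<\mu(C)$. Every member of $\mathcal F_\infty$ contains $C$ or misses it, so $B\notin\overline{\mathcal F_\infty}$. ∎

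**Remark 2.1.** Part (a) covers the measures in Example 1.1. Part (b) shows that the radii need not be random. For Lebesgue measure on $[0,1]^d$, deterministic positive radii $r_n\to0$ give recovery exactly when $\sum_nr_n^d=\infty$.

## 3 Uniform convergence of resolution

We begin with orthants. Put
$$M_n:=\frac1n\sum_{k=0}^{d-1}\frac{(\log n)^k}{k!}\sim\frac{(\log n)^{d-1}}{(d-1)!\,n}.$$

**Theorem 3.1 (Exact rate for orthants).** *Let $d\ge2$, let $\mu$ have a density $p$ on $[0,1]^d$ with $\gamma^{-1}\le p\le\gamma$, and use the orthant scheme.*

*(a) For every $n\ge1$,*
$$\frac{M_n}{8\gamma^2}\le\mathbb ED_n\le4d\gamma^2M_n.$$

*(b) If $p$ is continuous on $[0,1]^d$, then*
$$\frac{n}{(\log n)^{d-1}}\,D_n\longrightarrow\frac{d}{2(d-1)!}\qquad\text{a.s. and in }L^2(\mathbb P).$$
*The error of the single function $f(x)=\min_ix_i$ has the same normalized limit.*

We prove this in Appendix A. The limit does not depend on $p$. It comes from long thin cells near the $d$ edges that meet at $(1,\dots,1)$. The lengths of these cells are inversely proportional to $p$, which cancels the weight $p$ in the integral. The factor $(\log n)^{d-1}/(d-1)!$ is familiar from the expected number of Pareto maxima [BS66].

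In $\mathbb R^d$, the balls of Theorem 2.2 avoid the logarithm and need no density. Define
$$\kappa(v):=\min_{c\in\mathbb R}\int|\langle v,x\rangle-c|\,d\mu(x).$$
If $\mu$ has bounded support and is not a point mass, then $\kappa$ is a norm on the span of $\operatorname{supp}\mu-\operatorname{supp}\mu$. Let $\kappa_\mu>0$ be its minimum over the Euclidean unit vectors in that span.

**Theorem 3.2 (Rates for Euclidean balls).** *Let $\mu$ be a probability measure on $\mathbb R^d$, not a point mass, whose support has diameter at most 1. Use the ball scheme with iid radii uniform on $[0,1]$.*

*(a) For every $n\ge1$,*
$$\mathbb ED_n\le\frac{2(d+1)}{\kappa_\mu\,(n+1)}.$$
*If $\mu$ is not singular with respect to Lebesgue measure, there is $c_\mu>0$ such that $D_n\ge c_\mu/n$ for every choice of $n$ balls.*

*(b) For every $n\ge1$, uniformly in $\mu$,*
$$\mathbb ED_n\le\frac{2(d+1)}{\sqrt{n+1}}.$$
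*If $d\ge3$, then for each $n$ there is such a $\mu$ with $\mathbb ED_n\ge1/(21\sqrt n)$. This lower bound holds for every law of the radii.*

In a general metric space, covering numbers give a rate. Let $\mathcal N(r)$ be the least number of Borel sets of diameter less than $r$ that cover $S$.

**Theorem 3.3 (Rates in metric spaces).** *Let $S$ be a separable metric space of diameter at most 1, and use the ball scheme with iid radii uniform on $[0,1]$. For every $\mu$ and $n\ge1$,*
$$\mathbb ED_n\le\int_0^1\min\Big\{1,\frac{4\mathcal N(t/4)}{nt}\Big\}\,dt.$$
*In particular, if $s>0$ and $\mathcal N(r)\le Kr^{-s}$ on $(0,1]$, then $\mathbb ED_n\le4(1+1/s)(K/n)^{1/(s+1)}$. For every $s>0$, there are a compact space satisfying this condition with $K=2$, a measure on it, and $c_s>0$ such that $\mathbb ED_n\ge c_sn^{-1/(s+1)}$ for all $n$.*

Appendix B contains the proofs of these two theorems.

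**Remark 3.1.** Other finite diameters are handled by rescaling the metric and the radii. In Theorem 3.2(b), we do not determine the best dependence on $d$, or the worst-case order in $n$ when $d\le2$.

## 4 Application to random splitting regression trees

Take $d\ge2$, and let $\mu$ and $\mathcal F_n$ be as in Theorem 3.1(a). Independently of $\mathcal F_n$, observe $N$ iid pairs $(Z,f(Z)+\xi)$, where $Z\sim\mu$ and $\xi$ is independent noise with mean 0 and variance $\sigma^2$. As in [Rab25, Section 4.2], let $\hat f$ average the responses in each cell of $\mathcal F_n$. Set $\hat f=0$ on cells without data.

**Corollary 4.1.** *If $|f|\le1$ and $\|f\|_{\rm Lip}\le1$, then*
$$\mathbb E\|\hat f-f\|_{L^1(\mu)}\le4d\gamma^2M_n+\sqrt{(3+2\sigma^2)(n+1)^d/N}.$$
*For $n\asymp(N\log^{2(d-1)}N)^{1/(d+2)}$, this is $O\big(N^{-1/(d+2)}(\log N)^{d(d-1)/(d+2)}\big)$.*

*Proof.* Fix the partition and a cell $C$ of positive measure. The number $N_C$ of data points in $C$ is binomial. The mean squared error of $\hat f$ about the $\mu$-average of $f$ on $C$ is at most
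$$(1+\sigma^2)\,\mathbb E\frac{2}{N_C+1}+\mathbb P(N_C=0)\le\frac{3+2\sigma^2}{N\mu(C)}.$$
There are at most $(n+1)^d$ cells. Summing over them with weights $\mu(C)$ and using Cauchy–Schwarz bounds $\mathbb E\|\hat f-\mathbb E_\mu[f\mid\mathcal F_n]\|_{L^1(\mu)}$ by the square root in the statement. Now apply Theorem 3.1(a). ∎

Orthant trees therefore attain the minimax order $N^{-1/(d+2)}$ of Lipschitz regression [Sto82] up to a logarithmic factor. With the earlier bound $(\log n/n)^{1/d}$, the same calculation gives only the exponent $1/(d^2+2)$.

## References

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[BS66] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11, 1966.

[DM21] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* 23, 2021.

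[HKS94] D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

[HLW94] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115, 1994.

[Kec95] A. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[MGS20] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48, 2020.

[OT21] E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

[Pre81] D. Preiss. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.* 22, 1981.

[PV14] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014.

[Rab25] D. Raban. Laws of large numbers for information resolution. arXiv:2505.07958.

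[Sto82] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[Tiš03] J. Tišer. Vitali covering theorem in Hilbert space. *Trans. Amer. Math. Soc.* 355, 2003.

[VH15] A. Vershik and U. Haböck. On the classification problem of matrix distributions of measurable functions in several variables. arXiv:1512.06760.

[Vid18] M. Vidmar. A couple of remarks on the convergence of σ-fields on probability spaces. *Statist. Probab. Lett.* 134, 2018.

## Appendix A: Proof of Theorem 3.1

Reflect the cube by $u=(1,\dots,1)-x$, keeping the names $\mu$ and $p$. The reflected samples $V_j$ generate $\mathcal F_n$ through the sets $\{u:u\ge V_j\}$. Constants implicit in $\lesssim$ depend on $d$, $\gamma$ and any displayed subscript.

We study the partition along axis-parallel lines. Given a direction $i$, write $u=(t,w)$ with $t=u_i$ and $w\in[0,1]^{d-1}$, and likewise $V_j=(T_j,W_j)$. The points $T_j$ with $j\le n$ and $W_j\le w$ cut $[0,1]$ into intervals. These intervals are exactly the intersections of the cells with the line at $w$. Let $\ell_i^n(u)$ be the length of the one containing $t$, and put
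$$L_n:=\sum_{i=1}^d\ell_i^n,\qquad H_n:=\int L_n\,d\mu,\qquad\Pi(w):=\prod_kw_k,\qquad\phi_n(w):=\min\Big\{1,\frac1{n\Pi(w)}\Big\}.$$
The quantities $\ell_i^n$, $L_n$ and $H_n$ are nonincreasing in $n$.

The distance from $t$ to a given end of its interval exceeds $s$ with probability at most $e^{-ns\Pi(w)/\gamma}$. Therefore
$$\mathbb E\ell_i^n(u)\le2\gamma\phi_n(w),\qquad\|\ell_i^n(u)\|_{L^4(\mathbb P)}\lesssim\phi_n(w).\tag{2}$$

**Lemma A.1.** *We have $\int\phi_n\,dw=M_n$. For $c>0$ and $n\ge3$,*
$$\int\phi_n(w)\big(\phi_n(w)^c+\max_kw_k^c\big)\,dw\lesssim_c\frac{M_n}{\log n}.\tag{3}$$

*Proof.* Under Lebesgue measure, $g=-\log\Pi(w)$ has density $g^{d-2}e^{-g}/(d-2)!$, and $\phi_n=\min\{1,e^g/n\}$. For $c\ge0$, splitting at $g=\log n$ gives
$$\int\phi_n^{1+c}\,dw=\frac1{n^{1+c}}\int_0^{\log n}\frac{e^{cg}g^{d-2}}{(d-2)!}\,dg+\frac1n\sum_{k=0}^{d-2}\frac{(\log n)^k}{k!}.$$
This equals $M_n$ when $c=0$, and it is $\lesssim_c(\log n)^{d-2}/n$ when $c>0$.

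For the second term in (3), let $w'$ omit the coordinate $w_k$. Then $\phi_n(w)w_k^c\le w_k^{c-1}\phi_n(w')$. Integrate, using the first assertion in one dimension fewer. When $d=2$, the factor $\phi_n(w')$ is simply $1/n$. ∎

*Proof of Theorem 3.1(a).* For a cell $C$, let $a$ be the coordinatewise maximum of the samples $V_j$, $j\le n$, that lie below its points, with $a=0$ if there are none. For $u\in C$, the number $a_i$ is the left end of the interval defining $\ell_i^n(u)$. Hence $|u-a|\le L_n(u)$. If $f$ is 1-Lipschitz with $\mu$-average $f_C$ on $C$, then
$$\int_C|f-f_C|\,d\mu\le2\int_C|f-f(a)|\,d\mu\le2\int_CL_n\,d\mu.\tag{4}$$
Thus $D_n\le2H_n$, and (2) gives the upper bound.

For the lower bound, take $f(u)=u_1$. On an interval $I$, we have $\int_I|t-c|\,dt\ge|I|^2/4$ for every constant $c$. If the line at $w$ has $K(w)$ cuts, its intervals satisfy $\sum|I|^2\ge1/(K(w)+1)$. Since $\mathbb EK(w)\le\gamma n\Pi(w)$, Jensen's inequality gives
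$$\mathbb ED_n\ge\frac1{4\gamma}\int\frac{dw}{1+\gamma n\Pi(w)}\ge\frac{M_n}{8\gamma^2}.\qquad∎$$

For part (b), we find the limit of $H_n/M_n$ and then show that $D_n\sim H_n/4$.

**Lemma A.2.** *If $p$ is continuous, then $H_n/M_n\to2d$ a.s. and in $L^2(\mathbb P)$.*

*Proof.* **Step 1 (Mean).** Fix $i$ and $t\in(0,1)$. The expected distance from $t$ to the left end of its interval is
$$\int_0^t\big(1-\mu([t-s,t]\times[0,w])\big)^n\,ds.$$
Substitute $s=y/(n\Pi(w))$, and let $w\to0$ and $n\Pi(w)\to\infty$. The integrand tends to $e^{-yp(t,0)}$ and is at most $e^{-y/\gamma}$. The right end is treated in the same way. So in this limit,
$$\psi_n(t,w):=\frac{p(t,w)\,\mathbb E\ell_i^n(t,w)}{\phi_n(w)}\to2.$$
By (3), under the probability measures $\phi_n(w)\,dw/M_n$, both $w$ and $\phi_n(w)$ tend to 0 in probability. By (2), $\psi_n$ is uniformly bounded. Hence $M_n^{-1}\iint\psi_n\phi_n\,dw\,dt\to2$. Summing over $i$ gives $\mathbb EH_n/M_n\to2d$.

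**Step 2 (Variance).** Fix $i$ and $w$, and let $Z_n(w):=\int_0^1\ell_i^n(t,w)p(t,w)\,dt$. This is a symmetric function of the first $n$ samples. Adding $V_n$ splits at most one interval, so
$$0\le Z_{n-1}(w)-Z_n(w)\le\gamma\,\ell_i^{n-1}(T_n,w)^2\,\mathbf 1\{W_n\le w\}.$$
The Efron–Stein inequality [BLM13, Theorem 3.1] and (2) give
$$\operatorname{Var}Z_n(w)\le n\,\mathbb E(Z_{n-1}(w)-Z_n(w))^2\lesssim n\Pi(w)\phi_n(w)^4\le\phi_n(w)^3.$$
By Minkowski's inequality and (3),
$$\|H_n-\mathbb EH_n\|_{L^2(\mathbb P)}\lesssim\int\phi_n^{3/2}\,dw\lesssim\frac{M_n}{\log n}.$$
This proves the convergence in $L^2$.

**Step 3 (Almost sure convergence).** Fix $\beta>1$ and let $n_k=\lceil\beta^k\rceil$. The variances of $H_{n_k}/M_{n_k}$ are summable, so this subsequence tends to $2d$ a.s. Both $H_n$ and $M_n$ are nonincreasing, and $M_{n_k}/M_{n_{k+1}}\to\beta$. So all limit points of $H_n/M_n$ lie in $[2d/\beta,2d\beta]$. Let $\beta\downarrow1$ along a sequence. ∎

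Fix $\varepsilon\in(0,1)$. Call a cell a *needle* if it is a product of intervals and, for some direction $i$:

- its $i$th side has length $\ell\le\varepsilon$;
- its other sides have length at most $\varepsilon\ell$;
- $u_i=\max_ku_k$ throughout the cell.

Let $\mathcal E_n(u)$ be the event that, for some $m\in[n,2n]$, the cell of $\mathcal F_m$ containing $u$ is not a needle. The next lemma shows that such cells contribute little.

**Lemma A.3.** *Let $J_n:=\int L_n(u)\mathbf 1_{\mathcal E_n(u)}\,d\mu(u)$. Then $\|J_n\|_{L^2(\mathbb P)}\lesssim_\varepsilon M_n/\log n$ for $n\ge3$.*

*Proof.* Fix $u\in(0,1)^d$ and any direction $i$, and write $u=(t,w)$. Put $\Lambda:=nt\Pi(w)$ and $q:=\max_kw_k/t$. We first prove that
$$\mathbb P(\mathcal E_n(u))\lesssim_\varepsilon\Lambda^{-1/2}+q^{1/2}.\tag{5}$$
We may assume that $s:=\Lambda^{-3/4}\le\varepsilon/2$ and $q\le\min\{1/3,\varepsilon^2\}$, since otherwise (5) is trivial.

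**Step 1 (The cell is a small box).** Consider the following subsets of the cube:
$$\begin{aligned}
S_k^-&:=\{v:(1-s)u_k<v_k\le u_k,\ \ v_l\le(1-s)u_l\text{ for all }l\ne k\},\\
S_k^+&:=\{v:u_k<v_k\le(1+s)u_k,\ \ v_l\le(1-s)u_l\text{ for all }l\ne k\},\\
K&:=\{v\le(1+s)u:\ v_k>(1-s)u_k\text{ for at least two indices }k\}.
\end{aligned}$$
Discard $S_k^+$ if $(1+s)u_k>1$. Each remaining slab $S_k^\pm$ has volume $s(1-s)^{d-1}\Lambda/n$, and $K$ has volume $\lesssim s^2\Lambda/n$. Consider the event that every remaining slab contains one of the first $n$ samples and $K$ contains none of the first $2n$. For some $c=c(d,\gamma)>0$, its complement has probability
$$\lesssim e^{-cs\Lambda}+s^2\Lambda\lesssim\Lambda^{-1/2}.$$

Work on this event. Let $m\in[n,2n]$, and let $u'$ lie in the same cell of $\mathcal F_m$ as $u$. The sample in $S_k^-$ is below $u$, hence below $u'$. So $u'_k>(1-s)u_k$ for every $k$. The sample in $S_k^+$ is not below $u$, hence not below $u'$, and this can only happen in coordinate $k$. So $u'_k\le(1+s)u_k$, which is automatic if $S_k^+$ was discarded. The cell therefore lies in the box $Q:=[(1-s)u,(1+s)u]\cap[0,1]^d$.

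For a sample $V_j\notin K$, the condition $u'\ge V_j$ on $u'\in Q$ is either constant or a threshold condition on a single coordinate. So the cell is a product of intervals, with side lengths $\ell_k^m(u)\le2s\le\varepsilon$. Since $q\le1/3$ and $s\le1/2$, coordinate $i$ is largest throughout $Q$.

**Step 2 (The box is thin).** Put $y:=t\sqrt q/\Lambda$. For $k\ne i$, (2) gives $\mathbb E\ell_k^n(u)\le2\gamma u_k/\Lambda\le2\gamma qt/\Lambda$. Hence
$$\mathbb P(\ell_k^n(u)>y)\le2\gamma\sqrt q.$$
Also $y/\varepsilon\le t$, so $\ell_i^{2n}(u)<y/\varepsilon$ forces one of the first $2n$ samples into $(t-y/\varepsilon,t]\times[0,w]$. This has probability at most $2n\gamma\Pi(w)y/\varepsilon=2\gamma\sqrt q/\varepsilon$. Outside these events, monotonicity gives $\ell_k^m(u)\le y\le\varepsilon\ell_i^m(u)$ for all $m\in[n,2n]$ and $k\ne i$. This proves (5).

**Step 3 (Integration).** Since probabilities are at most 1, (5) implies
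$$\mathbb P(\mathcal E_n(u))^{1/4}\lesssim_\varepsilon t^{-1/8}\big(\phi_n(w)^{1/8}+\max_kw_k^{1/8}\big)$$
for each direction $i$. Minkowski's and Hölder's inequalities, followed by (2) and (3), now give
$$\|J_n\|_{L^2(\mathbb P)}\le\gamma\sum_i\int\|\ell_i^n(u)\|_{L^4(\mathbb P)}\,\mathbb P(\mathcal E_n(u))^{1/4}\,du\lesssim_\varepsilon\frac{M_n}{\log n}.\qquad∎$$

*Proof of Theorem 3.1(b).* We first note that a 1-Lipschitz function $h$ on $[0,\ell]$ with integral zero satisfies
$$\int_0^\ell|h|\le\ell^2/4.\tag{6}$$
Indeed, after a change of sign, $\{h>0\}$ has measure at most $\ell/2$. Each of its components has a zero of $h$ at one end. If their lengths are $b_j$, then $\int|h|=2\int h_+\le\sum_jb_j^2\le\ell^2/4$.

Let $\omega:=\sup\{|p(u)/p(u')-1|:\|u-u'\|_\infty\le\varepsilon\}$. This tends to 0 with $\varepsilon$, and we may assume $\omega<1$. Let $C$ be a needle of $\mathcal F_m$ of positive volume, with long side $\ell$ in direction $i$. The density of $\mu_C:=\mu(\cdot\mid C)$ with respect to the uniform law on $C$ is within $\omega$ of 1. Moreover, $\ell\le L_m\le(1+d\varepsilon)\ell$ on $C$.

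Given a 1-Lipschitz $f$, freeze all coordinates except $i$ at a point of $C$. This gives a 1-Lipschitz function $h$ of $u_i$ with $|f-h|\le d\varepsilon\ell$ on $C$. Let $c$ be the uniform average of $h$ on $C$, and $h_C$ its $\mu_C$-average. By (6), $\int|h-c|\,d\mu_C\le(1+\omega)\ell/4$ and $|h_C-c|\le\omega\ell/4$. Hence
$$\int|f-f_C|\,d\mu_C\le\Big(\frac14+\frac\omega2+2d\varepsilon\Big)\ell.$$
On the other hand, $f_*(u):=\max_ku_k$ equals $u_i$ on $C$. Its $L^1(\mu_C)$ distance from every constant is therefore at least $(1-\omega)\ell/4$.

Sum these bounds over the needles, and use (4) on the other cells. For $n\le m\le2n$, we obtain
$$\frac{1-\omega}{4(1+d\varepsilon)}(H_m-J_n)\le\|\mathbb E_\mu[f_*\mid\mathcal F_m]-f_*\|_{L^1(\mu)}\le D_m\le\Big(\frac14+\frac\omega2+2d\varepsilon\Big)H_m+2J_n.$$
Take $n=2^k$ with $2^k\le m<2^{k+1}$, so that $M_m\ge M_n/2$. By Lemma A.3, $\sum_k\mathbb E(J_{2^k}/M_{2^k})^2<\infty$. Hence $J_n/M_m\to0$ a.s. and in $L^2$.

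Apply Lemma A.2 and let $\varepsilon\downarrow0$ along a sequence. Both $D_m$ and the error of $f_*$, divided by $M_m$, converge to $d/2$ a.s. and in $L^2$. In the original coordinates, $f_*=1-\min_ix_i$. ∎

## Appendix B: Proofs of Theorems 3.2 and 3.3

Let $\delta(x,y)$ be the probability that a sampled ball contains exactly one of $x$ and $y$. Given the first $n$ balls, draw $Y\sim\mu$, and then draw $Y'$ from $\mu$ conditioned on the cell of $Y$. Both points have law $\mu$. By Jensen's inequality,
$$\mathbb ED_n\le\mathbb E\rho(Y,Y').\tag{7}$$

The next lemma is the bound of Haussler, Kearns and Schapire [HKS94] for the Gibbs learning rule, with the roles of points and sets exchanged. We derive it from the following theorem of [HLW94]: a set $W\subseteq\{0,1\}^k$ of VC dimension at most $V$ contains at most $V|W|$ unordered pairs at Hamming distance 1. We call such pairs *edges*.

**Lemma B.1.** *For iid balls in $\mathbb R^d$, we have $\mathbb E\delta(Y,Y')\le2(d+1)/(n+1)$.*

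*Proof.* Fix $n+1$ balls $A_j=B_{r_j}(z_j)$. The set of patterns $(\mathbf 1_{A_j}(x))_{j\le n+1}$, $x\in\mathbb R^d$, has VC dimension at most $d+1$, by the usual Radon argument. Namely, for any $d+2$ of the balls, choose $\alpha\ne0$ with $\sum\alpha_j=0$ and $\sum\alpha_jz_j=0$. Then $\sum\alpha_j(|x-z_j|^2-r_j^2)$ does not depend on $x$. It would be negative at a point lying in exactly those of the $d+2$ balls with $\alpha_j>0$, and positive at a point lying in exactly those with $\alpha_j<0$. So one of these two patterns is missing.

Let $q(v)$ be the $\mu$-measure of the points with pattern $v$. Then
$$\sum_{\text{edges }\{v,v'\}}\min\{q(v),q(v')\}=\int_0^\infty\#\{\text{edges within }\{q>s\}\}\,ds\le(d+1)\int_0^\infty\#\{q>s\}\,ds=d+1.$$
Given the balls, the probability that $A_{n+1}$ separates $Y$ from $Y'$ is
$$\sum\frac{2q(v)q(v')}{q(v)+q(v')}\le2\sum\min\{q(v),q(v')\}.$$
Here the sums run over the edges in direction $n+1$, and $0/0=0$. By exchangeability, the sum on the right has the same expectation in each of the $n+1$ directions. ∎

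Two of our lower bounds come from pairs of points that are hard to separate.

**Lemma B.2.** *Suppose $\tau:S\to S$ preserves $\mu$ and $f$ is 1-Lipschitz. Suppose that $|f(x)-f(\tau x)|=h$ and $\delta(x,\tau x)\le1/(2n)$ for a.e. $x$. Then $\mathbb ED_n\ge h/4$.*

*Proof.* Let $g=\mathbb E_\mu[f\mid\mathcal F_n]$. If $x$ and $\tau x$ share a cell, then $|f-g|(x)+|f-g|(\tau x)\ge h$. By a union bound, they share a cell with probability at least $1/2$. Integrate over $x$ and take expectations. ∎

*Proof of Theorem 3.2.* **Step 1 (Upper bound for a fixed measure).** Let $X\sim\mu$ and $y,y'\in\operatorname{supp}\mu$. Both $|y-X|$ and $|y'-X|$ are at most 1, and the radius is uniform. Hence
$$\begin{aligned}
\delta(y,y')&=\mathbb E\big||y-X|-|y'-X|\big|\ \ge\ \tfrac12\,\mathbb E\big||y-X|^2-|y'-X|^2\big|\\
&=\mathbb E\Big|\Big\langle y-y',\,X-\frac{y+y'}2\Big\rangle\Big|\ \ge\ \kappa(y-y').
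\end{aligned}$$
Put $\Delta:=Y-Y'$. Lemma B.1 gives
$$\mathbb E\kappa(\Delta)\le\frac{2(d+1)}{n+1}.\tag{8}$$
Since $\kappa(\Delta)\ge\kappa_\mu|\Delta|$, the upper bound in (a) follows from (7).

**Step 2 (Uniform upper bound).** The seminorm $\kappa$ is small only in directions in which $\mu$ is thin, and $\Delta$ is also small in those directions. Precisely, since $Y$ and $Y'$ both have law $\mu$, the triangle inequality gives $\mathbb E|\langle v,\Delta\rangle|\le2\kappa(v)$ for every fixed $v$.

Let $\Delta'$ be an independent copy of $\Delta$, built from independent balls. Let $\Sigma:=\mathbb E[\Delta\Delta^{\mathsf T}/|\Delta|]$, with $0/0=0$. Then
$$2\,\mathbb E\kappa(\Delta')\ge\mathbb E|\langle\Delta',\Delta\rangle|\ge\mathbb E\frac{\langle\Delta',\Delta\rangle^2}{|\Delta'|\,|\Delta|}=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}{d}=\frac{(\mathbb E|\Delta|)^2}{d}.$$
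By (7) and (8), $\mathbb ED_n\le2\sqrt{d(d+1)/(n+1)}$. This gives the upper bound in (b).

**Step 3 (Lower bound for a fixed measure).** If $\mu$ is not singular, then $\mu\ge\alpha\lambda|_E$ for some $\alpha>0$ and some bounded Borel set $E$ of positive Lebesgue measure $\lambda(E)$. Let $e(w)$ be the length of the section of $E$ on the line $\{(t,w):t\in\mathbb R\}$.

Apart from finitely many points, $n$ balls divide this line into at most $k=2n+1$ intervals. The function $g=\mathbb E_\mu[x_1\mid\mathcal F_n]$ is constant on each of them. So the set where $|t-g(t,w)|<e(w)/(4k)$ has length at most $e(w)/2$. It follows that
$$D_n\ge\alpha\int_E|x_1-g|\,d\lambda\ge\frac{\alpha}{8(2n+1)}\int e(w)^2\,dw.$$

**Step 4 (Uniform lower bound).** Let $h=(8\pi n)^{-1/2}$, and let $\mu$ be uniform on $[0,1/2]^2\times\{0,h\}\subset\mathbb R^3\subseteq\mathbb R^d$. This set has diameter less than 1. Let $\tau$ exchange its two layers, and let $f(x)=x_3$.

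A ball of radius $r$ centered at $(z,0)$ or $(z,h)$ separates $(y,0)$ from $(y,h)$ only if $r^2-h^2\le|y-z|^2<r^2$. For every $r$, these $z$ form a set of area at most $\pi h^2$. So $\delta(x,\tau x)\le4\pi h^2=1/(2n)$, whatever the law of the radii. Lemma B.2 gives $\mathbb ED_n\ge h/4\ge1/(21\sqrt n)$. ∎

*Proof of Theorem 3.3.* Fix $x\in\operatorname{supp}\mu$ and $t\in(0,1)$. If $X_j\in B_{t/4}(x)$ and $R_j\in[t/4,t/2]$ for some $j\le n$, then the cell of $x$ lies in $A_j$ and has diameter at most $t$. Since $Y$ is independent of the balls,
$$\mathbb P(\rho(Y,Y')>t)\le\int\Big(1-\frac t4\,\mu(B_{t/4}(x))\Big)^n d\mu(x)\le\frac4{nt}\int\frac{d\mu(x)}{\mu(B_{t/4}(x))}.$$
A set of diameter less than $t/4$ lies in $B_{t/4}(x)$ for each of its points $x$, so it contributes at most 1 to the last integral. That integral is therefore at most $\mathcal N(t/4)$. Integrating over $t$ and using (7) gives the first bound. For the second, split the integral over $t$ at $4(K/n)^{1/(s+1)}$.

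For the lower bound, take $S=\{0,1\}^{\mathbb N}$ with the fair coin measure. Put $\rho(x,y)=2^{-k/s}$ when the longest common prefix of $x$ and $y$ has length $k$. Covering by cylinders gives $\mathcal N(r)\le2r^{-s}$ on $(0,1]$.

Choose the least $k$ for which $h:=2^{-k/s}$ satisfies $h^{s+1}\le1/(2n)$. Let $\tau$ flip digit $k+1$, and let $f(x)=hx_{k+1}$, which is 1-Lipschitz. A ball can separate $x$ from $\tau x$ only if its center shares their first $k$ digits and its radius is at most $h$. Thus $\delta(x,\tau x)\le2^{-k}h=h^{s+1}$. By Lemma B.2,
$$\mathbb ED_n\ge\frac h4\ge2^{-2-1/s}(2n)^{-1/(s+1)}.\qquad∎$$
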